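\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Mobility Selects the Best Model: Non-Convex Hierarchical
Federated Learning in Vehicular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
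\maketitle

\begin{abstract}
In hierarchical federated learning (HFL) over vehicular networks, a vehicle may download a model from one edge server and upload it to another. Existing analyses judge such a system by how closely it follows centralized training. In this paper, we show that for non-convex losses mobility can do more: it selects the best model. Suppose that the districts of a large ring road or square grid start from different models, which may lie in unrelated basins of the loss. We prove that plain edge averaging, with a polynomial learning-rate warm-up, brings the average loss of all vehicles to at most $\epsilon$ above the loss that centralized training reaches from the \emph{best} of these models in a prescribed time. No loss is evaluated and no cloud aggregation is performed. The loss can be any nonnegative smooth Lipschitz function, and the heterogeneous data can be placed arbitrarily. For a fixed number of districts, the required number of edge servers is polynomial in $1/\epsilon$, and the training time is inversely proportional to the handover probability. In contrast, there is a one-dimensional task on which static HFL fails for all stable learning rates and all aggregation periods, and so does HFL with long-range mobility.
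\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, mobility, non-convex optimization, model averaging, reaction--diffusion systems
\end{IEEEkeywords}

\section{Introduction}

Connected vehicles collect data that are useful for learning but costly and sensitive to upload. Federated learning (FL) leaves the data on the vehicles and averages their models instead \cite{mcmahan}. In hierarchical federated learning (HFL), roadside edge servers do most of this averaging, and a cloud server occasionally averages the edge models \cite{liu,abad}.

Since vehicles move, the groups that are averaged keep changing. Chen \emph{et al.} \cite{chen} identify two consequences. Moving vehicles \emph{fuse the edge data}, so that each server eventually sees a representative sample. They also \emph{shuffle the edge models}, by carrying the model of one server into the average of another. For convex losses, \cite{chen} bounds the distance between HFL and centralized gradient descent. Fusion enters this bound as a gain and shuffling as a cost. In an analysis of this kind, the most that mobility can achieve is to close the gap to centralized training.

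The tasks of interest, however, are not convex, and the main experimental finding of \cite{chen} concerns the accuracy at which a neural network ends up. For a non-convex loss, the important question is which minimum the system reaches. Here shuffling looks dangerous. Different parts of a city may hold different models, for example because they were pre-trained on local data. The average of two good models from different basins can be a bad model, and this is why FL starts all devices from a common initialization \cite{mcmahan}.

In this work, we prove that on a large road network shuffling acts as a selection mechanism. Vehicles only travel between neighboring cells, so models from different basins are blended only in thin boundary layers. These layers move toward the side with the higher loss, much as a stable phase of matter invades a metastable one. In the end the whole network does as well as its best district, although no device knows which district that was. Our main contributions are as follows.

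\begin{itemize}
\item We prove a transport inequality for gradient flows coupled by diffusion. Under a learning-rate warm-up, a low loss in one region spreads to all other regions (Lemma \ref{lem:transport} and Proposition \ref{prop:field}). Nothing is assumed about the number or the shape of the minima.

\item We prove that the algorithm of \cite{chen}, with finitely many vehicles, stochastic gradients and heterogeneous data, matches centralized training from the best initial model on rings and square grids (Theorem \ref{thm:main}, the main result). With random initial models, one run therefore has the guarantee of the best of many independent centralized runs (Corollary \ref{cor:global}).

\item We show that the effect is due to local mobility. It can be obtained neither with static vehicles and a cloud server, nor with vehicles that jump to uniformly random cells (Theorem \ref{thm:static}).
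\end{itemize}

The guarantee concerns large networks. Its constants are large and not optimized, and we do not claim that it explains the four-server experiments of \cite{chen}.

Section \ref{sec:related} reviews related work, and Section \ref{sec:model} sets up the system. Section \ref{sec:analysis} contains the convergence analysis, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

The convergence of HFL with static devices is studied in \cite{liu,wang}, and that of decentralized learning over changing graphs in \cite{koloskova}. Mobility is treated as a cause of dropouts in \cite{feng}, as a way of mixing data in \cite{chen}, and as a way of connecting a sparse network in \cite{jahani}. The early stage of decentralized FL on temporal networks is described as a diffusion in \cite{badie}. Where these works give guarantees for non-convex losses, they bound the gradient norm, which does not distinguish a good minimum from a bad one.

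Averaging separately trained non-convex models can increase the loss \cite{mcmahan,zhang}. One remedy is to align the neurons first \cite{ainsworth}. Zhu \emph{et al.} \cite{zhu} observe that a little gossip keeps local models mergeable, and prove that the merged model can match the rate at which parallel stochastic gradient descent (SGD) finds a stationary point. The idea that coupled local optimizers may find better minima than isolated ones goes back at least to \cite{suykens}, where it is explored numerically. Consensus-based optimization \cite{pinnau} and its decentralized form \cite{bellavia} also seek global minima, but they evaluate the loss and give more weight to better particles. Our aggregation weights do not depend on the models at all.

In coding theory, spatial coupling uses a seed to start a wave that leads iterative decoding out of a bad fixed point \cite{kudekar}. This wave is modeled by a gradient reaction--diffusion equation in \cite{takeuchi}. Our view of mobility as a form of spatial coupling is inspired by these works.

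The closest mathematical results concern the system $\partial_t\bu=\partial_x^2\bu-\nabla F(\bu)$. For scalar $\bu$, invasion by the deeper of two wells is due to Fife and McLeod \cite{fife}. For vector-valued $\bu$ there is no comparison principle. Risler \cite{risler} describes the long-time behavior on the line as a family of traveling fronts. His theorem is qualitative. It requires $F$ to satisfy several genericity conditions and the solution to be close to stable minima at both ends of the line. We do not describe fronts. By letting the coefficient of $\nabla F$ increase with time, we obtain a finite-time bound without these conditions, in one or two space dimensions, and robust enough to apply to a finite fleet.

Our proof builds on several known tools: weighted energies in moving frames \cite{fife,gallay,risler}, Gaussian weights in monotonicity formulas \cite{struwe,ilmanen}, the stress--energy identity \cite{alikakos}, and the integration of a differential inequality along a path \cite{liyau}. The passage from vehicles to a field follows the pattern of hydrodynamic limits \cite{kipnis}. Warm-up is a common training practice \cite{goyal}. The new observation is that warm-up dissipates enough energy to pay for moving a localized weight across the whole network.

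\section{HFL in Vehicular Networks}\label{sec:model}

There are $N$ edge servers and $M$ vehicles with datasets of equal size. Vehicle $m$ has a loss $f_m:\R^d\to[0,\infty)$, and the global loss is $F=\frac1M\sum_m f_m$. The servers sit at the points $(L^{-1}\mathbb{Z}/\mathbb{Z})^\nu$ of the unit torus $\T=(\R/\mathbb{Z})^\nu$, so that $N=L^\nu$. We take $\nu\in\{1,2\}$. The case $\nu=1$ is the ring topology of \cite{chen}, and $\nu=2$ is a square grid with periodic boundary. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\T)$. Table \ref{tab} lists the main notation.

\begin{table}[t]
\centering
\caption{Main Notation}\label{tab}
\begin{tabular}{cl}
\toprule
Notation & Definition\\
\midrule
$N=L^\nu$; $M$ & number of edge servers; number of vehicles\\
$X_m^{[k]}$; $\w_m^{[k]}$ & cell and model of vehicle $m$ at the start of edge epoch $k$\\
$\tau_l$; $\tau_e$; $\eta_k$ & local period; edge period; learning rate\\
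$p$ & handover probability per edge epoch\\
$\delta$; $\w^\circ$ & side length and initial model of a district\\
$F^\circ$ & loss of centralized training from $\w^\circ$ after time $\theta$\\
$a$; $\gamma(s)$ & warm-up exponent; rescaled learning rate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mobility-aware Hierarchical Federated Averaging}

We use the Mob-HierFAVG algorithm of \cite{chen}, and allow the learning rate to vary with time and the initial model to vary with the server. Edge epoch $k=0,1,\dots$ consists of the first three of the following steps.

\textbf{1) Edge distribution}: Vehicle $m$ is in cell $X_m^{[k]}$ and receives the model of that cell, denoted by $\w_m^{[k]}$.

\textbf{2) Local update}: The vehicle takes $\tau_l\ge1$ SGD steps on $f_m$ with learning rate $\eta_k$. Meanwhile it moves to cell $X_m^{[k+1]}$.

\textbf{3) Edge aggregation}: Each server averages the models of the vehicles that are now in its cell, if there are any.

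\textbf{4) Cloud aggregation}: After every $\tau_e$ edge epochs, all models are replaced by the average over all vehicles.

\subsection{Data Distribution and Initial Models}

The vehicles are placed arbitrarily. This includes the i.i.d., edge non-i.i.d.\ and local non-i.i.d.\ cases of \cite{chen}. The initial edge models are also arbitrary, and may depend on the data and on this placement. Training is preceded by a preparation stage lasting $K_0$ edge epochs, during which the vehicles move and the servers keep their initial models.

\begin{defi}
A \emph{district} of side $\delta$ with model $\w^\circ$ is an open arc ($\nu=1$) or square ($\nu=2$) of side length $\delta$ in $\T$, all of whose servers have the initial model $\w^\circ$.
\end{defi}

\subsection{Mobility Model}

The vehicles follow independent Markov chains. In each edge epoch a vehicle stays in its cell with probability $1-p$, and otherwise moves to one of the $2\nu$ neighboring cells, chosen uniformly. We assume $0<p\le1/2$ and denote the transition matrix by $\boldsymbol{Q}$. For $\nu=1$ this is the model of \cite{chen}, where $p$ is found to grow approximately linearly with the vehicle speed.

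\section{Convergence Analysis}\label{sec:analysis}

We first prove a general bound for a virtual field of models. We then treat the static and the mobility scenarios, and finally apply the result to random initialization.

\subsection{A General Bound}

\begin{assu}\label{assu}
There is a constant $B\ge2$ such that the following hold.
\begin{enumerate}
\item Each $f_m$ is $B$-Lipschitz and $B$-smooth, and $F(\boldsymbol{0})\le B$.
\item Each initial edge model has norm at most $B$.
\item The stochastic gradients are unbiased and have norm at most $B$. Batches are drawn independently of each other and of the motion.
\item Either $d\le B$, or the task is a classification task with label imbalance: $f_m=\sum_{c=1}^Cq_{m,c}f^{(c)}$, where $C\le B$, the $(q_{m,c})_c$ are probability vectors, and the class losses $f^{(c)}$ are differentiable and $B$-Lipschitz.
\end{enumerate}
\end{assu}

Convexity is not assumed. Item 4) can always be met by increasing $B$. Its second alternative, which is the classification model of \cite{chen}, removes any explicit dependence on the model dimension.

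Fix an accuracy $\epsilon\in(0,1/2]$, a side length $\delta\in(0,1/2]$ and a reference training time $\theta\ge1/B$. Throughout, $c_0$ is a sufficiently large universal constant. Put
\begin{equation}\label{eq:par}
a=c_0\Big(B\theta+\log\frac{B}{\epsilon\delta}\Big),\qquad
s_0=\frac{\delta^2}{64a},\qquad
\Gamma(s)=\theta\Big(\frac{s}{s_0}\Big)^{a+1},\qquad
\gamma=\Gamma'.
\end{equation}
Note that $\gamma'/\gamma=a/s$. We use two virtual models.
\begin{enumerate}
\item The \emph{virtual centralized model} $\bv$ is the gradient flow $\bv'=-\nabla F(\bv)$ with $\bv(0)=\w^\circ$, where $|\w^\circ|\le B$. Its loss at time $\theta$ is denoted by
\begin{equation}\label{eq:Fcirc}
F^\circ=F(\bv(\theta))\le F(\w^\circ)\le2B^2 .
\end{equation}
\item A \emph{virtual field} is a continuous map $\bu:\T\times[0,S]\to\R^d$ that is smooth in the position $x$ and piecewise affine in the time $s$. Its \emph{residual} and its \emph{energy density} are
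\begin{equation}\label{eq:res}
\br=\partial_s\bu-\Delta\bu+\gamma(s)\nabla F(\bu),\qquad
\Psi=\frac{|\nabla_x\bu|^2}{2\gamma(s)}+F(\bu),
\end{equation}
where $\Delta$ is the Laplacian in $x$. We extend these functions periodically to $\R^\nu$.
\end{enumerate}

The next lemma controls the energy seen by a weight $\phi$ that moves with velocity field $b$. It will be applied to $\phi=1$, $b=0$ on $\T$, and to Gaussian $\phi$ with affine $b$ on $\R^\nu$. In both cases integration by parts produces no boundary terms.

\begin{lemma}\label{lem:transport}
Suppose that $\phi>0$, that $\partial_s\phi+\operatorname{div}(\phi b)=0$, and that the matrix $(\partial_ib_j)$ is positive semidefinite. Then, for almost every $s>0$,
\begin{equation}\label{eq:transport}
\frac{d}{ds}\int\phi\Psi\,dx\le\frac1\gamma\int\phi\left[\Big(|\nabla_x\log\phi|^2+\frac{|b|^2}{2}-\frac{\gamma'}{2\gamma}\Big)|\nabla_x\bu|^2+|\br|^2\right]dx .
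\end{equation}
\end{lemma}

\begin{proof}
Let $\bz=\Delta\bu-\gamma\nabla F(\bu)=\partial_s\bu-\br$. Differentiating $\Psi$ and substituting $\gamma\nabla F(\bu)=\Delta\bu-\bz$ gives
\begin{align*}
\gamma\,\partial_s\Psi&=\sum_i\partial_i(\partial_i\bu\cdot\partial_s\bu)-\bz\cdot\partial_s\bu-\frac{\gamma'}{2\gamma}|\nabla_x\bu|^2,\\
\gamma\,\partial_j\Psi&=\sum_i\partial_i(\partial_i\bu\cdot\partial_j\bu)-\bz\cdot\partial_j\bu .
\end{align*}
By the continuity equation, $\frac{d}{ds}\int\phi\Psi=\int\phi(\partial_s\Psi+b\cdot\nabla_x\Psi)$. Put $\boldsymbol{P}=\sum_i(\partial_i\log\phi)\partial_i\bu$ and $\boldsymbol{V}=\sum_ib_i\partial_i\bu$. Integrating by parts,
\begin{align*}
\gamma\frac{d}{ds}\int\phi\Psi
={}&\int\phi\big[-|\bz|^2-\bz\cdot(\boldsymbol{P}+\boldsymbol{V})-\bz\cdot\br-\boldsymbol{P}\cdot\br-\boldsymbol{P}\cdot\boldsymbol{V}\big]\\
&-\int\phi\Big[\sum_{i,j}(\partial_ib_j)\,\partial_i\bu\cdot\partial_j\bu+\frac{\gamma'}{2\gamma}|\nabla_x\bu|^2\Big].
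\end{align*}
The double sum is nonnegative. In the first bracket, bound each of the three middle products by half the sum of the squares of its factors. That bracket is then at most
\[
\tfrac12|\boldsymbol{P}+\boldsymbol{V}|^2+\tfrac12|\boldsymbol{P}|^2-\boldsymbol{P}\cdot\boldsymbol{V}+|\br|^2
=|\boldsymbol{P}|^2+\tfrac12|\boldsymbol{V}|^2+|\br|^2 .
\]
The Cauchy--Schwarz inequality for $\boldsymbol{P}$ and $\boldsymbol{V}$ completes the proof.
\end{proof}

The loss enters the right-hand side of \eqref{eq:transport} only through the residual. The negative term $-\gamma'/(2\gamma)$ comes from the warm-up, and it allows the weight to travel at a speed of order $\sqrt{\gamma'/\gamma}$ almost for free. Starting the weight in a district and steering it to any other place gives the following bound.

\begin{prop}\label{prop:field}
Let Assumption \ref{assu} hold, and let $\bu$ be a virtual field with $S\ge1/a$. Let $\bu^\circ:\T\to\R^d$ satisfy $|\bu^\circ|\le B$ everywhere and $\bu^\circ=\w^\circ$ on a ball of radius $\delta/4$. Put
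\[
\zeta=\|\bu(\cdot,0)-\bu^\circ\|^2+\int_0^S\|\br(\cdot,s)\|^2ds .
\]
Then, for every $s_*\in[1/a,S]$,
\begin{equation}\label{eq:field}
\int_\T F(\bu(x,s_*))\,dx\le F^\circ+\frac\epsilon2+e^a\zeta .
\end{equation}
\end{prop}

\begin{proof}
See Appendix \ref{app:field}.
\end{proof}

The factor in front of $\zeta$ is important. Comparing $\bu$ with an exact solution by Gr\"onwall's inequality would cost a factor exponential in $\Gamma(S)$. The factor $e^a$ is polynomial in $1/\epsilon$, and this is what keeps the required network size polynomial.

\subsection{Convergence in Static and Mobile Scenarios}

\subsubsection{Static Scenario}
We first show that a cloud server cannot spread a good model, and that long-range mobility cannot either. Let $d=1$, and give every vehicle the loss $F$ defined by
\begin{equation}\label{eq:well}
F(1)=0,\qquad F'(w)=w(1-w)(1-3w)\ \text{ on }[0,1],\qquad F'=0\ \text{ elsewhere}.
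\end{equation}
The point $1$ is a global minimizer, and $0$ is a local minimizer with $F(0)=1/12$. With exact gradients and initial models in $[0,1]$, Assumption \ref{assu} holds with $B=2$.

\begin{theorem}\label{thm:static}
For the task \eqref{eq:well}, let a fraction $\alpha\le1/12$ of the servers start from $1$ and the others from $0$. Let all cells initially contain the same number of vehicles. Choose any learning rates in $[0,1/2]$, any local periods and any times of cloud aggregation. Then the average loss of the vehicles is at least $1/14$ in every edge epoch, in each of the following cases:
\begin{enumerate}
\item the vehicles are static;
\item in epoch $k$ each vehicle independently jumps to a uniformly random cell with an arbitrary probability $p_k\in[0,1]$, and $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:static}.
\end{proof}

Centralized gradient descent from the average of the initial models is a special case, obtained by aggregating at the cloud before the first step.

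\subsubsection{Mobility Scenario}
We return to the mobility model of Section \ref{sec:model}, and set
\begin{equation}\label{eq:schedule}
h=\frac{p}{2\nu L^2},\qquad
\eta_k=\frac{h\,\gamma(kh)}{\tau_l},\qquad
K=\Big\lceil\frac1{ah}\Big\rceil,\qquad
K_0=\Big\lceil\frac{2L^2\log M}{p}\Big\rceil .
\end{equation}
Thus $\eta_k$ is proportional to $k^a$. We train for $2K$ edge epochs without cloud aggregation. Performance is measured by the global loss of a random vehicle's model in a random epoch of the second half,
\[
\bar F=\frac1K\sum_{k=K}^{2K-1}\frac1M\sum_{m=1}^MF\big(\w_m^{[k]}\big).
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{assu} hold, and suppose that
\begin{equation}\label{eq:size}
N\ge\delta^{-c_0a},\qquad M\ge16N\log N .
\end{equation}
Run Mob-HierFAVG with the schedule \eqref{eq:schedule}, from any placement of the vehicles. Then, for every district of side $\delta$ with model $\w^\circ$, whatever the initial models outside it,
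\begin{equation}\label{eq:main}
\E\bar F\le F^\circ+\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The schedule depends neither on the position of the district nor on its model. Hence, if there are $J$ districts of side $\delta$ and $\bv_j$ is the centralized flow from the $j$-th model, then
\begin{equation}\label{eq:best}
\E\bar F\le\min_{1\le j\le J}F(\bv_j(\theta))+\epsilon .
\end{equation}
An operator could of course make this selection by training all $J$ models and comparing their global losses. Theorem \ref{thm:main} says that edge averaging makes it by itself, with one model per vehicle. For the task \eqref{eq:well}, with the good servers forming a district, the loss falls to $\epsilon$, whereas it stays at least $1/14$ in Theorem \ref{thm:static}.

For fixed $\delta$, $B$ and $\theta$, the size in \eqref{eq:size} is polynomial in $1/\epsilon$. To match the best initial model, one can take $\theta=1/B$, and then $N\ge(B/(\epsilon\delta))^{O(\log(1/\delta))}$ suffices. The total time is $K_0+2K=O(L^2p^{-1}\log M)$ edge epochs, so a higher speed shortens training in proportion, as long as handovers remain local. Locality matters. Case 2) of Theorem \ref{thm:static} with $p_k=1$ mixes the vehicles in a single step, which is ideal by the eigenvalue criterion of \cite{chen}, and yet it fails.

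Both mechanisms of \cite{chen} are used in the proof. Shuffling the edge models produces the term $\Delta\bu$ in \eqref{eq:res}. Fusing the edge data ensures that every region descends the same global loss $F$, so that the basins compete on the right criterion.

\subsection{Convergence from Random Initialization}

Let $1/\delta$ be an integer, and divide $\T$ into $J=\delta^{-\nu}$ districts. Each district draws its model independently from one distribution on the ball of radius $B$. Let $F^*=\inf F$, and let $\pi_*$ be the probability that one centralized run from this distribution succeeds, that is, $F(\bv(\theta))\le F^*+\epsilon$.

\begin{coro}\label{cor:global}
Under the conditions of Theorem \ref{thm:main},
\begin{equation}\label{eq:global}
\E\bar F-F^*\le2\epsilon+2B^2(1-\pi_*)^J .
\end{equation}
Suppose in addition that $F(\w)-F^*\ge\frac\mu2|\w-\w^*|^2$ for all $\w$, where $\w^*$ is a global minimizer and $\mu>0$. Then one cloud aggregation in a uniformly random epoch of the second half gives a model whose expected excess loss is at most $B/\mu$ times the right-hand side of \eqref{eq:global}. It suffices that this growth condition holds on a ball containing all iterates.
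\end{coro}

\begin{proof}
Condition on the initial models and apply \eqref{eq:best}. The minimum there is at most $F^*+\epsilon$ except with probability $(1-\pi_*)^J$, and it is always at most $2B^2$ by \eqref{eq:Fcirc}. For the average $\bar\w$ of the models $\w_m$, smoothness and Jensen's inequality give
\[
F(\bar\w)-F^*\le\frac B2|\bar\w-\w^*|^2\le\frac B{2M}\sum_m|\w_m-\w^*|^2\le\frac B{\mu M}\sum_m\big(F(\w_m)-F^*\big).
\]
The growth condition is used only at the points $\w_m$.
\end{proof}

For a Lipschitz loss, the version on a ball is the relevant one. It allows any number of spurious local minima. The failure probability $1-\pi_*$ of a centralized run is replaced in \eqref{eq:global} by its $J$-th power.

\section{Conclusion}\label{sec:conclusion}

We have studied which loss HFL reaches on a non-convex task when the vehicles move. On a large ring or grid, edge averaging with a learning-rate warm-up matches centralized training from the best initial model in the network, in a time inversely proportional to the handover probability. Static HFL and HFL with long-range mobility do not have this property. The shuffling of edge models can therefore be a benefit that cloud aggregation cannot supply. We do not know whether a constant learning rate suffices for every loss, how small the network can be, or which irregular road networks behave in the same way.

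\appendices

\section{Proof of Proposition \ref{prop:field}}\label{app:field}

In the appendices, $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $c_0$. Put the center of the ball at the origin, and let
\[
\lambda=\frac a\delta,\qquad G_s(x)=(4\pi s)^{-\nu/2}e^{-|x|^2/(4s)},\qquad
E(s)=\int_\T\Psi\,dx,\qquad E_{\rm loc}(s)=\int_{\R^\nu}G_s\Psi\,dx .
\]
A nonnegative unimodal function $g$ on $\R$ satisfies $\sum_{n\in\mathbb Z}g(x+n)\le\max g+\int g$, because an interval of length $t$ contains at most $t+1$ integers. Apply this in each coordinate, using $e^{-\lambda|x|}\le\prod_ie^{-\lambda|x_i|/2}$. For every periodic $f\ge0$, every $\bar x$ and every $s\ge s_0$, we obtain
\begin{equation}\label{eq:period}
\int_{\R^\nu}G_s(x-\bar x)f\,dx\le\frac1{s_0}\int_\T f\,dx,\qquad
\int_{\R^\nu}e^{-\lambda|x|}f\,dx\le4\int_\T f\,dx .
\end{equation}

We first bound the late energy of the whole field by the early energy of the district.

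\begin{lemma}\label{lem:spread}
For $\sigma\in[s_0,2s_0]$ and $s_*\in[1/a,S]$,
\begin{equation}\label{eq:spread}
E(s_*)\le E_{\rm loc}(\sigma)+\frac1{s_0}\big(e^{-a/16}E(\sigma)+2B\zeta\big).
\end{equation}
\end{lemma}

\begin{proof}
For $s\ge s_0$ we have $\gamma(s)\ge(a+1)\theta/s_0\ge1/B$. Lemma \ref{lem:transport} with $\phi=1$ and $b=0$, together with $E\ge0$, gives
\begin{equation}\label{eq:diss}
\frac a2\int_\sigma^{s_*}\frac{\|\nabla_x\bu\|^2}{s\gamma}\,ds\le E(\sigma)+B\zeta .
\end{equation}
Fix a target $x_*\in[-1/2,1/2)^\nu$, and join it to the origin by the path
\[
\bar x(s)=x_*\frac{\sqrt s-\sqrt\sigma}{\sqrt{s_*}-\sqrt\sigma},\qquad \sigma\le s\le s_* .
\]
Since $|x_*|\le1/\sqrt2$ and $\sqrt{s_*}-\sqrt\sigma\ge0.9/\sqrt a$, we have $|\bar x'(s)|^2\le a/(4s)$. Take
\[
\phi=G_s(x-\bar x(s)),\qquad b=\bar x'(s)+\frac{x-\bar x(s)}{2s}=\bar x'(s)-\nabla_x\log\phi .
\]
The heat equation for $G_s$ gives $\partial_s\phi+\operatorname{div}(\phi b)=0$, and $(\partial_ib_j)$ is a positive multiple of the identity. With $\xi=|x-\bar x(s)|^2/(4s)$ we have $|\nabla_x\log\phi|^2=\xi/s$, and hence
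\[
|\nabla_x\log\phi|^2+\frac{|b|^2}2-\frac{\gamma'}{2\gamma}
\le\frac{2\xi}{s}+|\bar x'|^2-\frac a{2s}
\le\frac{2\xi-a/4}{s}\le\frac4s\,e^{\xi/2-a/16}.
\]
Moreover, $\phi e^{\xi/2}\le2G_{2s}(x-\bar x(s))$. Integrating \eqref{eq:transport} and using \eqref{eq:period},
\[
\int_{\R^\nu}G_{s_*}(x-x_*)\Psi(x,s_*)\,dx
\le E_{\rm loc}(\sigma)+\frac1{s_0}\Big(8e^{-a/16}\int_\sigma^{s_*}\frac{\|\nabla_x\bu\|^2}{s\gamma}\,ds+B\zeta\Big).
\]
By \eqref{eq:diss} and $a\ge16$, the right-hand side is at most that of \eqref{eq:spread}. The integral of the left-hand side over $x_*$ is $E(s_*)$.
\end{proof}

It remains to bound the early energies. Let $s_1=s_0(1+\frac1{a+1})$, so that
\[
s_1\le2s_0,\qquad\lambda^2s_1\le\frac a{32},\qquad\Gamma(s_1)\le3\theta,\qquad(s_1-s_0)\gamma(s_0)=\theta .
\]
The difference $\by=\bu-\bv(\Gamma(s))$ satisfies
\[
\partial_s\by=\Delta\by-\gamma\big[\nabla F(\bu)-\nabla F(\bv(\Gamma(s)))\big]+\br .
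\]
Let $\omega$ be either $e^{-\lambda|x|}$ on $\R^\nu$ or $1$ on $\T$. In both cases $|\nabla_x\omega|\le\lambda\omega$, so integration by parts and Young's inequality give
\[
\frac d{ds}\int\omega|\by|^2+\int\omega|\nabla_x\bu|^2\le(\lambda^2+2B\gamma+1)\int\omega|\by|^2+\int\omega|\br|^2 .
\]
The integral of $\lambda^2+2B\gamma+1$ over $[0,s_1]$ is at most $a/32+6B\theta+1\le a/24$. By Gr\"onwall's inequality, for $s\le s_1$,
\begin{equation}\label{eq:gronwall}
\int\omega|\by(\cdot,s)|^2+\int_0^s\!\!\int\omega|\nabla_x\bu|^2\le e^{a/24}I_\omega,\qquad
I_\omega=\int\omega|\by(\cdot,0)|^2+\int_0^{s_1}\!\!\int\omega|\br|^2 .
\end{equation}
For $\omega=1$ we have $I_\omega\lesssim B^2+\zeta$. For $\omega=e^{-\lambda|x|}$ we have $I_\omega\lesssim B^2e^{-a/4}+\zeta$. This follows from \eqref{eq:period}, from $\bu^\circ=\w^\circ$ on $|x|<\delta/4$, and from $\int_{|x|\ge\delta/4}e^{-\lambda|x|}dx\le e^{-a/4}$.

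Let $\sigma\in[s_0,s_1]$. Since $\Gamma(\sigma)\ge\theta$ and $F$ decreases along $\bv$, at time $\sigma$ we have $F(\bu)\le F^\circ+B|\by|$. Therefore
\[
\Psi\le F^\circ+\frac\epsilon4+\Psi_1,\qquad\Psi_1=\frac{B^2}\epsilon|\by|^2+\frac{|\nabla_x\bu|^2}{2\gamma(s_0)} .
\]
By \eqref{eq:gronwall} and $(s_1-s_0)\gamma(s_0)\ge1/B$, the mean of $\int\omega\Psi_1$ over $\sigma\in[s_0,s_1]$ is $O(B^2\epsilon^{-1}e^{a/24}I_\omega)$. Also, $|x|^2/(4\sigma)\ge\lambda|x|-\lambda^2\sigma$ implies $G_\sigma(x)\le s_0^{-1}e^{a/32}e^{-\lambda|x|}$. Writing $\langle\cdot\rangle$ for the mean over $\sigma$ and using \eqref{eq:Fcirc}, we get
\begin{align*}
\langle E_{\rm loc}\rangle&\le F^\circ+\frac\epsilon4+O\Big(\frac{B^2}{\epsilon s_0}\Big)e^{a/32+a/24}\big(B^2e^{-a/4}+\zeta\big),\\
\langle E\rangle&\lesssim\frac{B^2}\epsilon e^{a/24}(B^2+\zeta).
\end{align*}
Taking the mean of \eqref{eq:spread} now yields
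\[
E(s_*)\le F^\circ+\frac\epsilon4+O\Big(\frac{aB^4}{\epsilon\delta^2}\Big)\big(e^{-a/48}+e^{a/12}\zeta\big).
\]
By \eqref{eq:par}, for large $c_0$ the prefactor is at most $\frac\epsilon4e^{a/48}$. Since $F(\bu)\le\Psi$, this proves \eqref{eq:field}. \hfill$\square$

\section{Proof of Theorem \ref{thm:static}}\label{app:static}

On $[0,1]$ we have $F''\le2$. Thus, for $\eta\le1/2$, the map $w\mapsto w-\eta F'(w)$ is nondecreasing and fixes $0$ and $1$. A cloud aggregation replaces all edge models by their mean. In case 2), the law of large numbers and induction on $k$ show that, as $M\to\infty$, edge aggregation replaces each edge model by $1-p_k$ times its locally updated value plus $p_k$ times the mean of these values. In case 1) this holds exactly with $p_k=0$.

Consequently, at all times a fraction $1-\alpha$ of the vehicles holds a common value $u$ and the others hold a common value $v$, with $0\le u\le v\le1$. We claim that the mean $\bar w=(1-\alpha)u+\alpha v$ never exceeds $1/6$. Initially $\bar w=\alpha$, and aggregation does not change $\bar w$. Consider a gradient step from a state with $u\le\bar w\le1/6$.

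If $u\le1/12$, then $u$ does not increase, and the new mean is at most $1/12+\alpha\le1/6$. Otherwise $F'(u)\ge\frac1{12}\cdot\frac56\cdot\frac12=\frac5{144}$. We also have $F'(v)\ge-\max_w(1-w)(3w-1)=-\frac13$. Hence
\[
(1-\alpha)F'(u)+\alpha F'(v)\ge\frac{55}{1728}-\frac1{36}>0,
\]
and the mean does not increase. This proves the claim. It follows that $u\le1/6$ at all times, so the average loss is at least $(1-\alpha)F(0)\ge11/144>1/14$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We build from the vehicles a virtual field with a small residual, and then apply Proposition \ref{prop:field}. Put
\[
S=2Kh,\qquad\gamma_k=\gamma(kh),\qquad H=\delta^{-20a},\qquad\ell=L^{-1/24}.
\]
By \eqref{eq:size}, for large $c_0$ we have $\ell\le H^{-10}$ and $M\ge N\ge L\ge H$. Also $2/a\le S\le4/a$, so $S/s_0\le\delta^{-10}$. It follows from \eqref{eq:par} that $B$, $e^a$, $\gamma(S)$, $\gamma'(S)$ and $B+B\Gamma(S)$ are all at most $H$.

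Let $\bg_m^{[k]}$ be the vector that vehicle $m$ subtracts from its model during the local update of epoch $k$. Then $|\bg_m^{[k]}|\le Bh\gamma_k$ and $\sum_{k<2K}h\gamma_k\le\Gamma(S)$. Hence all models have norm at most $H$ and loss at most $2H^2$.

The matrix $\boldsymbol{Q}$ is symmetric, with eigenvalues $1-p+\frac p\nu\sum_{i=1}^\nu\cos(2\pi j_i/L)$, where $0\le j_i<L$. All but one of them lie in $[0,1-4p/L^2]$. So every entry of $\boldsymbol{Q}^{K_0}$ is within $M^{-8}$ of $1/N$. After the preparation stage, the joint law of the positions is therefore within total variation distance $M^{-6}$ of the uniform law. Replacing it by the uniform law changes $\E\bar F$ by at most $2H^2M^{-6}\le\epsilon/4$. \emph{From now on, the positions in each epoch are independent and uniform}, and we prove $\E\bar F\le F^\circ+3\epsilon/4$.

Fix a smooth probability density $\kappa_0$ supported in the open unit ball of $\R^\nu$, and regard $\kappa(x)=\ell^{-\nu}\kappa_0(x/\ell)$ as a function on $\T$. This function and its derivatives of order at most three are $O(\ell^{-5})$. Define
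\[
\kappa_m^{[k]}(x)=\kappa\big(x-X_m^{[k]}\big),\qquad
D_k=\frac1M\sum_m\kappa_m^{[k]},\qquad
\bU_k=\frac1M\sum_m\kappa_m^{[k]}\w_m^{[k]} .
\]
Let $\bar\bu_k=\bU_k/D_k$ where $D_k>0$, and $\bar\bu_k=\w^\circ$ elsewhere. Then $|\bar\bu_k|\le H$ and
\begin{equation}\label{eq:Ubar}
|\bU_k-\bar\bu_k|\le H|D_k-1| .
\end{equation}
The local disagreement of the models is measured by
\[
v_k(x)=\frac1M\sum_m\kappa_m^{[k]}(x)\big|\w_m^{[k]}-\bar\bu_k(x)\big|^2,\qquad V_k=\int_\T v_k\,dx\le4H^2 .
\]
Let $\cF_k$ be the history up to the start of epoch $k$.

\begin{lemma}[Fusion of the edge data]\label{lem:fuse}
Let $\Xi_k(x)=\sup_{|\w|\le H}\big|\frac1M\sum_m(\kappa_m^{[k]}(x)-1)\nabla f_m(\w)\big|$. For all $k$ and $x$,
\[
\E|D_k(x)-1|^2\lesssim\ell^2,\qquad\E\,\Xi_k(x)^2\lesssim H^4\ell^2 .
\]
\end{lemma}

\begin{proof}
The variables $\kappa_m=\kappa_m^{[k]}(x)$ are independent and $O(\ell^{-5})$. Their common mean is a Riemann sum of $\kappa$, so it equals $1+O(\ell^{-5}/L)$. For any fixed numbers $q_m\in[0,1]$ we therefore have
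\[
\E\Big|\frac1M\sum_m(\kappa_m-1)q_m\Big|^2\lesssim\ell^{-10}\big(M^{-1}+L^{-2}\big)\lesssim\ell^2 .
\]
Taking $q_m=1$ proves the first bound. For a classification task, $\Xi_k\le B\sum_c|\frac1M\sum_m(\kappa_m-1)q_{m,c}|$, which proves the second.

Suppose instead that $d\le B$. Take a $(1/L)$-net of the ball $|\w|\le H$ with at most $(3HL)^d$ points. Restricting the supremum to the net, and replacing $\kappa_m-1$ by $\kappa_m-\E\kappa_m$, changes $\Xi_k$ by $O(B\ell^{-5}/L)$. At each net point, each of the $d$ coordinates of the centered sum is sub-Gaussian with variance proxy $O(B^2\ell^{-10}/M)$, by Hoeffding's inequality. A union bound gives
\[
\E\,\Xi_k^2\lesssim\frac{d^2B^2\ell^{-10}\log(3HL)}{M}+\frac{B^2\ell^{-10}}{L^2}\lesssim H^4\ell^{-10}L^{-1/2}=H^4\ell^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Shuffling of the edge models]\label{lem:shuffle}
We have $h\sum_{k<2K}\E V_k\lesssim H^2\ell^2$.
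\end{lemma}

\begin{proof}
Stack the models of all vehicles, with the norm $|\w|_M^2=\frac1M\sum_m|\w_m|^2$. Let $\Pi_{k+1}$ be the orthogonal projection that averages within the cells at the end of epoch $k$. Then $\w^{[k+1]}=\Pi_{k+1}(\w^{[k]}-\bg^{[k]})$. The norms of $\w^{[k+1]}$ and $\Pi_{k+1}\w^{[k]}$ are at most $H$ and differ by at most $Bh\gamma_k$. With $R_k=|(I-\Pi_{k+1})\w^{[k]}|_M^2$, this gives
\[
|\w^{[k+1]}|_M^2\le|\w^{[k]}|_M^2-R_k+2HBh\gamma_k .
\]
Summing over $k$, we obtain
\begin{equation}\label{eq:Rsum}
\sum_{k<2K}R_k\le3H^2 .
\end{equation}

Let $\mathcal G_k$ be the event that every cell contains between $M/(2N)$ and $2M/N$ vehicles at the start of epoch $k$. By the Chernoff bound and \eqref{eq:size}, it fails with probability at most $2Ne^{-M/(8N)}\le2/N$. On $\mathcal G_k$, let $\w(n)$ be the model of cell $n$, and put
\[
A_k=\frac1N\sum_{n\sim n'}|\w(n)-\w(n')|^2,
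\]
where the sum is over neighboring cells. We compare both $R_k$ and $V_k$ with $A_k$.

Let $M_n'$ be the number of vehicles in cell $n$ after the move. Then
\[
R_k=\frac1M\sum_{n:\,M_n'>0}\frac1{2M_n'}\sum_{i,j:\,X_i^{[k+1]}=X_j^{[k+1]}=n}\big|\w_i^{[k]}-\w_j^{[k]}\big|^2 .
\]
On $\mathcal G_k$ we have $M_n'\le10M/N$, and any two neighboring cells contribute at least $M^2/(4N^2)$ pairs of vehicles. Each such pair ends up in a common cell with probability at least $(1-p)p/(2\nu)\ge p/8$. Hence
\begin{equation}\label{eq:RA}
pA_k\lesssim\E[R_k\mid\cF_k]\quad\text{on }\mathcal G_k .
\end{equation}

Next, $\bar\bu_k(x)$ minimizes the weighted sum of squares in $v_k(x)$. Replacing it by the model of the server nearest to $x$ gives an upper bound. Since $\kappa\lesssim\ell^{-\nu}$, on $\mathcal G_k$ we get
\[
V_k\lesssim\frac1{\ell^\nu N^2}\sum_{|z|\le2\ell}\sum_n|\w(n+z)-\w(n)|^2,
\]
where $z$ ranges over $O(\ell^\nu N)$ lattice vectors. Each $z$ is a sum of $O(\ell L)$ lattice steps. By the Cauchy--Schwarz inequality and translation invariance, the inner sum is $O(\ell^2L^2NA_k)$. Thus $hV_k\lesssim h\ell^2L^2A_k\le\ell^2pA_k$ on $\mathcal G_k$. Combining this with \eqref{eq:RA} and \eqref{eq:Rsum}, and using $V_k\le4H^2$ outside $\mathcal G_k$, we obtain
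\[
h\sum_{k<2K}\E V_k\lesssim H^2\ell^2+H^2/N\lesssim H^2\ell^2 .\qedhere
\]
\end{proof}

We now define the virtual field by removing the martingale part of $\bU_k$. Put
\[
\bZ_k=\sum_{j<k}\big(\bU_{j+1}-\E[\bU_{j+1}\mid\cF_j]\big),\qquad\bu(\cdot,kh)=\bU_k-\bZ_k,
\]
and interpolate $\bu$ linearly in time.

\begin{lemma}\label{lem:residual}
For $k\le2K$ we have $\E\|\bZ_k\|^2\lesssim H^4\ell^2$. Moreover, $\E\int_0^S\|\br\|^2ds\lesssim H^8\ell^2$.
\end{lemma}

\begin{proof}
Edge aggregation preserves the sum of the models in each cell, and $\kappa_m^{[k+1]}$ is the same for all vehicles in a cell. Hence
\begin{equation}\label{eq:incr}
\bU_{k+1}-\bU_k=\frac1M\sum_m\Big[\big(\kappa_m^{[k+1]}-\kappa_m^{[k]}\big)\w_m^{[k]}-\kappa_m^{[k+1]}\bg_m^{[k]}\Big].
\end{equation}
Given $\cF_k$, the $M$ brackets are independent. The first term of a bracket vanishes with probability at least $1-p$, and is always $O(H\ell^{-5}/L)$. The second term is $O(hH^2\ell^{-5})$. The same bounds hold after applying $\Delta$. So each bracket and its Laplacian have conditional second moment $O(hH^4\ell^{-10})$. Orthogonality of martingale increments and $S\le1$ give
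\begin{equation}\label{eq:Z}
\E\|\bZ_k\|^2+\E\|\Delta\bZ_k\|^2\lesssim H^4\ell^{-10}/M\le H^4\ell^2 .
\end{equation}
For $kh<s<(k+1)h$ we have $\partial_s\bu=h^{-1}\E[\bU_{k+1}-\bU_k\mid\cF_k]$. The bounds on \eqref{eq:incr} then also show that
\begin{equation}\label{eq:interp}
\bu=\bU_k-\bZ_k+O(H^2\ell^{-5}/L),\qquad
\Delta\bu=\Delta\bU_k-\Delta\bZ_k+O(H^2\ell^{-5}/L).
\end{equation}

The displacement of a vehicle in one epoch has mean zero and covariance $2hI$. Its model moves by at most $Bh\gamma_k$ during the local update. Taylor's formula and Assumption \ref{assu} give
\begin{align*}
\E\big[\kappa_m^{[k+1]}\mid\cF_k\big]&=\kappa_m^{[k]}+h\Delta\kappa_m^{[k]}+O(h\ell^{-5}/L),\\
\E\big[\bg_m^{[k]}\mid\cF_k\big]&=h\gamma_k\nabla f_m\big(\w_m^{[k]}\big)+O(B^2h^2\gamma_k^2).
\end{align*}
The variables $\kappa_m^{[k+1]}$ and $\bg_m^{[k]}$ are conditionally independent, so
\begin{equation}\label{eq:drift}
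\partial_s\bu=\Delta\bU_k-\gamma_k\bPhi_k+O(H^4\ell^{-5}/L),\qquad
\bPhi_k=\frac1M\sum_m\kappa_m^{[k]}\nabla f_m\big(\w_m^{[k]}\big).
\end{equation}
Insert \eqref{eq:interp} and \eqref{eq:drift} into \eqref{eq:res}, and use $|\gamma(s)-\gamma_k|\le Hh$. This yields
\begin{equation}\label{eq:rbound}
|\br|\lesssim H|\bPhi_k-\nabla F(\bU_k)|+|\Delta\bZ_k|+H^2|\bZ_k|+H^4\ell .
\end{equation}
To bound the first term, write
\begin{align*}
\bPhi_k-\nabla F(\bU_k)={}&\frac1M\sum_m\kappa_m^{[k]}\big[\nabla f_m(\w_m^{[k]})-\nabla f_m(\bar\bu_k)\big]\\
&+\frac1M\sum_m\big(\kappa_m^{[k]}-1\big)\nabla f_m(\bar\bu_k)+\big[\nabla F(\bar\bu_k)-\nabla F(\bU_k)\big].
\end{align*}
The three terms have norm at most $B\sqrt{D_kv_k}$, $\Xi_k$ and $BH|D_k-1|$, respectively. Since $v_k\le4H^2D_k$, considering $D_k\le2$ and $D_k>2$ separately shows that $D_kv_k\le2v_k+16H^2(D_k-1)^2$. By Lemma \ref{lem:fuse},
\[
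\E\|\bPhi_k-\nabla F(\bU_k)\|^2\lesssim H^2\,\E V_k+H^4\ell^2 .
\]
Square \eqref{eq:rbound}, integrate over $x$ and $s$, and apply Lemma \ref{lem:shuffle} and \eqref{eq:Z}.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. Take $\bu^\circ=\bar\bu_0$. Each of its values is an average of initial models, so $|\bu^\circ|\le B$. Since $\ell<\delta/4$, it equals $\w^\circ$ on the ball of radius $\delta/4$ around the center of the district. By \eqref{eq:Ubar} and Lemmas \ref{lem:fuse} and \ref{lem:residual}, we have $\E\zeta\lesssim H^8\ell^2$. Proposition \ref{prop:field} holds for every realization of $\bu$, and $e^a\le H$. Hence, for $K\le k<2K$,
\begin{equation}\label{eq:almost}
\E\int_\T F(\bu(x,kh))\,dx\le F^\circ+\frac\epsilon2+O(H^9\ell^2).
\end{equation}
Finally, $\int\kappa=1$ and $F$ is $B$-Lipschitz. The Cauchy--Schwarz inequality and \eqref{eq:Ubar} give
\begin{align*}
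\frac1M\sum_mF\big(\w_m^{[k]}\big)&\le\int_\T D_kF(\bar\bu_k)\,dx+B\sqrt{V_k}\\
&\le\int_\T F(\bu(x,kh))\,dx+3H^2\|D_k-1\|+B\|\bZ_k\|+B\sqrt{V_k}.
\end{align*}
Take expectations and average over $K\le k<2K$. Since $1/K\le ah\le Hh$, Lemmas \ref{lem:fuse}--\ref{lem:residual} bound the last three terms by $O(H^3\ell)$. Together with \eqref{eq:almost} and $\ell\le H^{-10}$, this gives
\[
\E\bar F\le F^\circ+\frac\epsilon2+O(1/H)\le F^\circ+\frac{3\epsilon}4
\]
for large $c_0$, as required. \hfill$\square$

\end{document}
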